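\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Proj}{\mathbf{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathbf{i}}

\title{Cyclic Coordinate Descent Can Be Exponentially Slower\\ than Randomized Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a nonnegative least squares problem with $n$ unit columns and a solution of norm at most one, on which randomized coordinate descent reaches a fixed accuracy in $O(1)$ passes, while cyclic coordinate descent needs more than $2^{\sqrt n}$ passes. The feasible descent method (FDM) framework explains this gap. We prove that on every smooth convex problem the cyclic method is an FDM with error constant $O(L\log(2n/L))$, where $L$ is the ratio of the global to the coordinate-wise Lipschitz constant. Under weak strong convexity, the square of this constant multiplies the complexity. When only the initial distance and the initial error are controlled, the constant moves into the exponent. For large $n$, $8\le L\le n^{1/3}$ and $k\le 2^{\sqrt n}$, the worst-case error after $k$ passes is $k^{-\Theta(1/(L\log n))}$, up to constant factors. The cyclic method has no polynomial complexity bound in this setting even for unconstrained problems and the conservative step size $1/L$.
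\end{abstract}

\section{Introduction}

This paper concerns coordinate descent for the problem
\begin{equation}\label{eq:P}
\min_{x\in X} f(x),
\end{equation}
with $f$ smooth and convex and $X\subseteq\R^n$ a product of closed intervals. Following Luo and Tseng \cite{LT}, a sequence $\{x_k\}\subset X$ comes from a Feasible Descent Method (FDM) with parameters $\omega>0$, $\beta\ge0$, $\zeta>0$ if, for all $k$,
\begin{align}
x_{k+1}&=\Proj_X\big(x_k-\omega\nabla f(x_k)+z_k\big),\label{eq:F1}\\
\|z_k\|&\le\beta\|x_{k+1}-x_k\|,\label{eq:F2}\\
f(x_{k+1})&\le f(x_k)-\zeta\|x_{k+1}-x_k\|^2.\label{eq:F3}
\end{align}
Cyclic coordinate descent is the classical example. Ma, Tappenden and Tak\'a\v{c} \cite{MTT} randomized this framework and used it to compare the cyclic and the random rule under weak strong convexity. Their bounds for the two rules differ by a polynomial in $n$.

They also point out that the weak strong convexity parameter depends on a Hoffman constant and can be arbitrarily small. For the random rule this is harmless at moderate accuracy. Its expected error after $k$ passes is $O(1/k)$, with a constant that depends only on the initial error and the initial distance to a solution. The classical $O(1/k)$ bounds for the cyclic rule involve instead the radius of the whole initial level set, which can be arbitrarily larger. This leaves a basic question.
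\begin{center}\it
``Started near a solution, is the cyclic method within a polynomial factor of the randomized one?''
\end{center}
We show that it is not. The gap is exponential, already for a quadratic objective with sign constraints, and its size is governed by the constant $\beta$ in \eqref{eq:F2}.

\subsection{Assumptions and Notations}

Norms are Euclidean or spectral, $x^{(i)}$ is the $i$-th coordinate of $x$, $t_+=\max\{t,0\}$, and $\log$ has base $2$. We write $X^*$ for the solution set, $f^*$ for the optimal value, and $F_k=f(x_k)-f^*$.

\begin{assumption}\label{as:smooth}
The function $f$ is convex and differentiable on $\R^n$, and $X^*\ne\emptyset$. For some $L\in[1,n]$ and all $x,y\in\R^n$, $t\in\R$ and $i$,
\[
|\nabla_if(x+te_i)-\nabla_if(x)|\le|t|,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.
\]
\end{assumption}

The first inequality only fixes the scale of the variables. It corresponds to $W=\mathrm{diag}(L_1,\dots,L_n)$ in \cite{MTT}, and $L$ is then their $L_f^W$. The following quantity appears throughout:
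\[
\Lambda:=L\log(2n/L).
\]
The next assumption is used only in Theorem~\ref{th:wsc}.

\begin{assumption}[Weak strong convexity]\label{as:wsc}
There is $\kappa_f>0$ with $f(x)-f^*\ge\kappa_f\dist(x,X^*)^2$ for all $x\in X$.
\end{assumption}

Our main results concern the following class, on which $\kappa_f$ is unrestricted.

\begin{definition}
The class $\mathcal P(n,L)$ consists of the problems \eqref{eq:P} that satisfy Assumption~\ref{as:smooth}, each with a starting point $x_0\in X$ such that $\dist(x_0,X^*)\le1$ and $F_0\le1$.
\end{definition}

\subsection{Applications}

The upper bounds below cover the SVM dual, the box-constrained form of the Lasso, and smooth empirical loss minimization, as set up in \cite{MTT}. The hard instances belong to two simple families.

\paragraph{Nonnegative least squares.} Given a matrix $A$ with unit columns and a vector $b$, solve
\begin{equation}\label{eq:nnls}
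\min_{x\ge0}\ \tfrac12\|Ax-b\|^2 .
\end{equation}
Assumption~\ref{as:smooth} holds with $L=\|A\|^2$. Assumption~\ref{as:wsc} holds for some $\kappa_f>0$ by Hoffman's bound \cite{Hof,NNG}.

\paragraph{Squared hinge losses.} Here $X=\R^n$, and $f$ is a convex quadratic plus a sum of terms $(a_j^Tx)_+^2$.

\subsection{Related work}

Wang and Lin \cite{WL} proved global linear convergence of FDM under an error bound. Necoara, Nesterov and Glineur \cite{NNG} did so under Assumption~\ref{as:wsc}. Gladin and Ibodova \cite{GI} recently gave sharper instance-wise rates for box-constrained quadratics.

Beck and Tetruashvili \cite{BT} proved an $O(1/k)$ bound for the cyclic method in terms of the level set radius. For quadratic $f$, the dependence on $n$ in such bounds, and in linear rates, can be made logarithmic by triangular truncation estimates \cite{Osw,SH,Li}. Bounds in terms of the initial distance are known under an isotonicity condition \cite{ST}, and for a modified cyclic method with extrapolation \cite{SD}. Kamri et al.\ \cite{Kam} study worst cases by performance estimation.

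As for lower bounds, Oswald \cite{Osw} showed that a logarithmic loss is unavoidable for relaxation methods on linear systems. Sun and Ye \cite{SY} showed that the cyclic rule can be slower than the random rule by a factor of order $n^2$; see also \cite{LW}. To our knowledge, no superpolynomial gap has been published.

Our proofs borrow several ideas. Theorem~\ref{th:fdm} applies the Rademacher--Menshov dyadic decomposition, familiar from triangular truncation \cite{KP}, to a nonlinear gradient. Theorem~\ref{th:upper} uses a path length argument in the style of \cite{ABS}. The matrix in Lemma~\ref{le:block} combines the mechanisms behind the examples of \cite{Osw} and \cite{SY}. The transfer of energy between geometric scales in Section~\ref{sec:lower} resembles dyadic models of fluids \cite{KaP}.

\subsection{Contributions}

\begin{itemize}
\item {\bf An exponential gap.} On an instance of \eqref{eq:nnls}, the cyclic method needs more than $2^{\sqrt n}$ passes to reach an accuracy that the randomized method reaches in $O(1)$ passes (Theorem~\ref{th:gap}).

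\item {\bf The order of the convergence exponent.} Every FDM converges at a power rate that involves no level set radius (Theorem~\ref{th:upper}). For the cyclic method with $8\le L\le n^{1/3}$, the worst-case exponent is of order $1/(L\log n)$ over exponentially many passes (Theorem~\ref{th:lower} and Corollary~\ref{co:sharp}).

\item {\bf The FDM constant of the cyclic method.} For every smooth convex $f$, the value $\beta=1+\sqrt nL$ used in \cite{MTT} can be replaced by $5\Lambda$. The resulting linear rate has optimal order (Theorems~\ref{th:fdm} and~\ref{th:wsc}).
\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:fdm} determines the FDM parameters of the cyclic method, and Section~\ref{sec:upper} turns them into upper bounds. Section~\ref{sec:lower} constructs the hard instances. Section~\ref{sec:gap} deduces the exponential gap, and Section~\ref{sec:sum} concludes. The longer proofs are in the appendix.

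\section{Cyclic Coordinate Descent as a Feasible Descent Method}\label{sec:fdm}

The method we study is Algorithm~\ref{alg}. A \emph{pass} consists of $n$ coordinate updates. For problem \eqref{eq:nnls} and $\omega=1$, each update minimizes $f$ exactly along a coordinate.

\begin{algorithm}[h]
\caption{Cyclic Coordinate Descent Method (CCDM)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0\in X=X_1\times\dots\times X_n$, step size $\omega\in(0,1]$
\FOR{$k=0,1,2,\dots$}
\STATE $x\leftarrow x_k$
\FOR{$i=1,\dots,n$}
\STATE $x^{(i)}\leftarrow\Proj_{X_i}\big(x^{(i)}-\omega\nabla_if(x)\big)$
\ENDFOR
\STATE $x_{k+1}\leftarrow x$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The Stochastic Coordinate Descent Method (SCDM) makes the same update with $\omega=1$, but draws each $i$ independently and uniformly. Lu and Xiao \cite{LX} proved that, under Assumption~\ref{as:smooth}, its point $\tilde x_k$ after $kn$ updates satisfies
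\begin{equation}\label{eq:LX}
\Exp[f(\tilde x_k)]-f^*\le\frac{\frac12\dist(x_0,X^*)^2+F_0}{k+1}.
\end{equation}

\begin{theorem}\label{th:fdm}
Under Assumption~\ref{as:smooth}, CCDM is an FDM with parameters $\omega$, $\beta=5\omega\Lambda$ and $\zeta=1/(2\omega)$.
\end{theorem}

\begin{remark}
Take $\omega=1$. The comparison in \cite{MTT} assigns to the cyclic rule a value $\beta^2$ of order $n$ when $L=1$, and of order $n^3$ when $L=n$. Theorem~\ref{th:fdm} gives $O(\log^2n)$ and $O(n^2)$ in these two cases, whether or not $f$ is quadratic.
\end{remark}

\section{Convergence Analysis}\label{sec:upper}

We begin with the setting of \cite{MTT}, where the price of the cyclic rule is a factor $\Lambda^2$.

\begin{theorem}[Rate under weak strong convexity]\label{th:wsc}
Under Assumptions~\ref{as:smooth} and~\ref{as:wsc}, CCDM with $\omega=1$ satisfies
\[
F_k\le\Big(1+\frac{\kappa_f}{98\Lambda^2}\Big)^{-k}F_0 .
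\]
Conversely, let $8\le L\le n$. For every sufficiently small $\kappa_f$, some unconstrained quadratic satisfies both assumptions and makes one pass a linear map of spectral radius at least $1-C\kappa_f/\Lambda^2$. Here $C$ is an absolute constant.
\end{theorem}

An FDM may move away from $X^*$ while it decreases $f$. The next theorem limits this effect.

\begin{theorem}[Rate in terms of the initial distance]\label{th:upper}
Let Assumption~\ref{as:smooth} and \eqref{eq:F1}--\eqref{eq:F3} hold. Put
\[
B=L+\frac{1+\beta}{\omega},\qquad \tau=\max\Big\{1,\frac{2B}{\zeta}\Big\},\qquad R_0=\max\Big\{\dist(x_0,X^*),\sqrt{F_0/\zeta}\Big\}.
\]
Then $k\,F_k^{1+2\tau}\le BR_0^2F_0^{2\tau}$ for all $k$. In particular, on $\mathcal P(n,L)$, CCDM with $\omega\Lambda\ge1$ satisfies
\begin{equation}\label{eq:upper}
F_k\le(14\Lambda/k)^{1/(57\omega\Lambda)},\qquad k\ge1 .
\end{equation}
\end{theorem}

\subsection{Comparison with the Results in Related Literature}

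Under Assumption~\ref{as:wsc}, SCDM needs $O((1+1/\kappa_f)\log(1/\epsilon))$ passes \cite{MTT}. For small $\kappa_f$, Theorem~\ref{th:wsc} shows that the worst case of CCDM exceeds this bound by a factor of order $\Lambda^2$. This factor interpolates between the logarithmic loss of \cite{Osw} and the $n^2$ loss of \cite{SY}.

The estimate \eqref{eq:upper} looks far weaker than the $O(1/k)$ bounds of \cite{BT,SH}, because its exponent tends to zero as $\omega\Lambda$ grows. We show next that this is the true behavior once the level set radius is removed from the bound.

\section{A Matching Lower Bound}\label{sec:lower}

The following is the main result. We have not tried to optimize its numerical constants.

\begin{theorem}\label{th:lower}
Let $8\le L\le\sqrt n$ and $\omega\in(0,1]$, and suppose that $\Gamma:=\omega L\log(2\sqrt n/L)\ge10^6$.
\begin{itemize}
\item[(U)] There is a problem in $\mathcal P(n,L)$ with $X=\R^n$ on which CCDM satisfies
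\begin{equation}\label{eq:lower}
F_k\ge10^{-16}\,k^{-10^6/\Gamma}\qquad\text{for all }1\le k\le2^{\sqrt n}.
\end{equation}
\item[(N)] If $\omega=1$, then \eqref{eq:lower} also holds for an instance of \eqref{eq:nnls} started at $x_0=0$. Its matrix has $n$ unit columns, $\|A\|^2\le L$ and $\|b\|\le1$, and $Ax^*=b$ for some $x^*\ge0$ with $\|x^*\|\le1$.
\end{itemize}
\end{theorem}

Both instances are assembled from copies of one matrix.

\begin{lemma}\label{le:block}
Let $m\ge L\ge8$ with $m$ an integer. There is a positive semidefinite $H\in\R^{m\times m}$, with strictly lower triangular part $S$, that has the following properties.
\begin{itemize}
\item[(a)] All diagonal entries equal some $\theta\in[\frac14,\frac12]$, and $\|H\|\le\frac14+\frac L{16}$.
\item[(b)] The kernel has an orthonormal basis $p,q$, and all nonzero eigenvalues are at least $\frac14$.
\item[(c)] We have $p^TSp=q^TSq=-\theta/2$ and $q^TSp=-p^TSq=\sigma$, where
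\[
\sigma\ge\frac{L\log(2m/L)}{1200}\qquad\text{and}\qquad\|S\|\le6000\,\sigma .
\]
\end{itemize}
\end{lemma}

\paragraph{The construction.}
Let $m=\lceil\sqrt n\rceil$ and $T=\lceil\sqrt n/6\rceil$. The variable $u=(u_0,\dots,u_{T+1})$ consists of blocks $u_j\in\R^m$. Neighboring blocks are linked by the linear forms
\[
y_j(u)=10^{-j}\big(q^Tu_j+p^Tu_{j+1}\big),\qquad 0\le j\le T.
\]
For a small constant $\gamma>0$, the two objectives are
\begin{align}
f_U(u)&=\frac12\sum_{j=0}^{T+1}u_j^THu_j+\frac\gamma2\sum_{j=0}^T\big(y_j(u)\big)_+^2,\label{eq:fU}\\
f_N(s,u)&=\frac12\sum_{j=0}^{T+1}u_j^THu_j+\frac\gamma2\sum_{j=0}^T\big(y_j(u)+s_j\big)^2,\qquad s\ge0.\label{eq:fN}
\end{align}
Both are nonnegative and vanish at the origin. We start from $u_0=q$, with all other variables equal to zero. Coordinates are visited in their natural order, with $s$ before $u$. A change of variables puts \eqref{eq:fN} in the form \eqref{eq:nnls}.

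Here is the intuition, which the appendix makes precise. The first sum keeps each block near the plane spanned by $p$ and $q$. Within that plane, a cyclic pass responds to a force by moving almost at a right angle to it, because $\sigma$ is large. The force that should reduce $y_j$ therefore mainly increases $y_{j+1}$. The force on $y_{j+1}$ then drives $y_j$ below zero, where its term switches off for good. In this way the objective value is handed from link $j$ to link $j+1$, and only a fraction $O(1/(\omega\sigma))$ of it is lost. Each handover takes the iterate about ten times farther away and lasts about a hundred times longer than the one before.

\begin{corollary}\label{co:sharp}
There are absolute constants $c,C>0$ with the following property. Let $8\le L\le n^{1/3}$, $L\log n\ge C$ and $1\le k\le2^{\sqrt n}$. Then CCDM with $\omega=1$ satisfies
\[
c\,k^{-C/(L\log n)}\ \le\ \sup_{\mathcal P(n,L)}F_k\ \le\ 2\,k^{-c/(L\log n)} .
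\]
\end{corollary}

\begin{proof}
We have $\Gamma\ge\frac16L\log n$, $\Lambda\le L\log n$ and $(14\Lambda)^{1/(57\Lambda)}\le2$. Apply \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

\subsection{Comparison with the Results in Related Literature}

Take $L=8$ and the conservative step size $\omega=1/L$ in part (U). At $k=\lfloor2^{\sqrt n}\rfloor$ we get $F_k\ge k^{-o(1)}$ as $n\to\infty$. Hence no bound of the form $F_k\le\mathrm{poly}(n)/k^a$, with $a>0$ fixed, holds on $\mathcal P(n,8)$. In particular, the level set radius in \cite{BT} cannot be replaced by the initial distance, even at the cost of a polynomial factor in $n$. Gradient descent with the same step size has error at most $4/k$ on the same instance.

The effect does not depend on having many solutions. Adding $\mu\|x\|^2$ to the objective in (U) makes the origin the unique minimizer. The iterates depend continuously on $\mu$, so for small $\mu>0$ the bound \eqref{eq:lower} persists with half the constant.

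\section{An Exponential Gap for Nonnegative Least Squares}\label{sec:gap}

The largest admissible value of $L$ answers the question in the introduction.

\begin{theorem}\label{th:gap}
There is an absolute constant $\epsilon_0>0$ such that the following holds for all sufficiently large $n$. Some instance of \eqref{eq:nnls} has $n$ unit columns, optimal value $0$ and a solution of norm at most one, and exact coordinate minimization from the origin satisfies
\begin{align*}
f(x_k)&\ge\epsilon_0&&\text{after any }k\le2^{\sqrt n}\text{ cyclic passes},\\
\Exp[f(\tilde x_k)]&\le\tfrac1{k+1}&&\text{after any }k\text{ randomized passes}.
\end{align*}
\end{theorem}

\begin{proof}
Use Theorem~\ref{th:lower}(N) with $L=\sqrt n$, so that $\Gamma=\sqrt n$. For $k\le2^{\sqrt n}$, the right side of \eqref{eq:lower} is at least $\epsilon_0:=10^{-16}\,2^{-10^6}$. The second bound is \eqref{eq:LX}, because $F_0=\|b\|^2/2\le\frac12$.
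\end{proof}

This instance is weakly strongly convex, so both methods converge linearly on it. By Theorem~\ref{th:wsc}, its parameter $\kappa_f$ is exponentially small. The randomized method reaches any fixed accuracy at a cost that is independent of $\kappa_f$, and the cyclic method does not.

\section{Summary}\label{sec:sum}

The quantity $\Lambda=L\log(2n/L)$ controls cyclic coordinate descent in two different ways. In terms of the weak strong convexity parameter, it costs a factor $\Lambda^2$. In terms of the initial distance, it divides the exponent of the rate, which makes the gap to the randomized method exponential. We have not determined the exact size of this gap when $L$ is unrestricted. For a small fixed accuracy, Theorems~\ref{th:upper} and~\ref{th:gap} place the worst-case number of cyclic passes between $2^{\sqrt n}$ and $2^{O(n)}$.

\appendix
\section{Proofs}

Throughout, $\Delta_k=x_{k+1}-x_k$.

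\subsection{Proof of Theorem \ref{th:fdm}}

\begin{lemma}\label{le:chain}
Let Assumption~\ref{as:smooth} hold and let $x,y\in\R^n$. Let $w_i$ agree with $y$ in the first $i$ coordinates and with $x$ in the others. Define $E\in\R^n$ by $E^{(i)}=\nabla_if(w_{i-1})-\nabla_if(x)$. Then $\|E\|\le5\Lambda\|y-x\|$.
\end{lemma}

\begin{proof}
We first show that for every nonempty index set $I$ and all $v,w\in\R^n$,
\begin{equation}\label{eq:blocklip}
\|\nabla_If(w)-\nabla_If(v)\|^2\le L\min\{|I|,L\}\,\|w-v\|^2 .
\end{equation}
Put $g(w)=f(w)-f(v)-\langle\nabla f(v),w-v\rangle$. If $d$ is supported on $I$, then
\[
0\le g(w+d)\le g(w)+\langle\nabla g(w),d\rangle+\tfrac12\min\{|I|,L\}\|d\|^2 .
\]
The constant $L$ comes from the Lipschitz gradient. The constant $|I|$ comes from convexity and the coordinate-wise bound, since $w+d$ is the average of the points $w+|I|d^{(i)}e_i$, $i\in I$. Minimizing over $d$ and using $g(w)\le\frac L2\|w-v\|^2$ gives \eqref{eq:blocklip}.

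Let $\pi_\ell(i)=2^\ell\lfloor(i-1)/2^\ell\rfloor$. Then $\pi_0(i)=i-1$, and $\pi_\ell(i)=0$ once $2^\ell\ge n$. Hence
\[
E=\sum_{\ell\ge0:\,2^\ell<n}E_\ell,\qquad E_\ell^{(i)}=\nabla_if(w_{\pi_\ell(i)})-\nabla_if(w_{\pi_{\ell+1}(i)}).
\]
The entry $E_\ell^{(i)}$ vanishes unless $a+2^\ell\le i-1<a+2^{\ell+1}$ for a multiple $a$ of $2^{\ell+1}$. For each $a$ there are at most $2^\ell$ such indices, and on them $E_\ell$ equals $\nabla f(w_{a+2^\ell})-\nabla f(w_a)$. The vectors $w_{a+2^\ell}-w_a$ are restrictions of $y-x$ to disjoint sets of coordinates. So \eqref{eq:blocklip} gives
\[
\|E_\ell\|\le\sqrt{L\min\{2^\ell,L\}}\;\|y-x\| .
\]
The coefficients with $2^\ell\le L$ sum to at most $L/(1-2^{-1/2})\le4L\le4\Lambda$. There are at most $\log(2n/L)$ others, and each equals $L$.
\end{proof}

Apply the lemma with $x=x_k$ and $y=x_{k+1}$. Since $X$ is a product set, \eqref{eq:F1} holds with $z_k=-\omega E$, and this gives \eqref{eq:F2}. The projection in update $i$ implies $\nabla_if(w_{i-1})\Delta_k^{(i)}\le-(\Delta_k^{(i)})^2/\omega$. That update therefore decreases $f$ by at least $(\frac1\omega-\frac12)(\Delta_k^{(i)})^2\ge\frac1{2\omega}(\Delta_k^{(i)})^2$. Summing over $i$ gives \eqref{eq:F3}. \qed

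\subsection{Proof of Theorem \ref{th:wsc}}

The first part is the standard FDM argument \cite{NNG,MTT}. For $y\in X$, \eqref{eq:F1} gives
\[
\omega\langle\nabla f(x_k),x_{k+1}-y\rangle\le\langle z_k-\Delta_k,x_{k+1}-y\rangle .
\]
With $B=L+(1+\beta)/\omega$, every FDM thus satisfies
\begin{equation}\label{eq:key}
f(x_{k+1})-f(y)\le\langle\nabla f(x_{k+1}),x_{k+1}-y\rangle\le B\,\|\Delta_k\|\,\|x_{k+1}-y\| .
\end{equation}
Let $y$ be the solution nearest to $x_{k+1}$. Assumption~\ref{as:wsc} and \eqref{eq:F3} yield
\[
\kappa_fF_{k+1}\le B^2\|\Delta_k\|^2\le(B^2/\zeta)(F_k-F_{k+1}).
\]
For $\omega=1$, Theorem~\ref{th:fdm} gives $B\le7\Lambda$ and $\zeta=\frac12$, which proves the upper bound.

For the converse, take $H$ from Lemma~\ref{le:block} with $m=n$, and let $f(x)=\frac12x^THx+\kappa_f\|x\|^2$. Both assumptions hold when $\kappa_f$ is small. One pass is the map $I-M^{-1}(H+2\kappa_fI)$, where $M=I+S$. It has the eigenvalue $1-2\kappa_ft$ whenever $t$ is a root of
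\[
(2\kappa_f)^{-2}\det\big(H+2\kappa_f(I-tM)\big).
\]
Let $\Pi=[p\ \,q]$, and compute the determinant in an orthonormal basis that begins with $p,q$. As $\kappa_f\to0$, this polynomial in $t$ converges coefficient-wise to a positive multiple of $\det(I-t\,\Pi^TM\Pi)$. The eigenvalues of $\Pi^TM\Pi$ are $\alpha\pm\ii\sigma$ with $\alpha=1-\theta/2$. So some root tends to $1/(\alpha+\ii\sigma)$, whose real part is less than $1/\sigma^2$. For small $\kappa_f$, the spectral radius is therefore at least $1-2\kappa_f/\sigma^2$, and $\sigma\ge\Lambda/1200$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

We may assume $F_k>0$. Let $x^*$ be the solution nearest to $x_0$, and put $R_t=R_0+\sum_{i<t}\|\Delta_i\|$, so that $\|x_t-x^*\|\le R_t$. By \eqref{eq:key},
\begin{equation}\label{eq:steplow}
\|\Delta_t\|\ge\frac{F_{t+1}}{BR_{t+1}} .
\end{equation}
By \eqref{eq:F3} we have $\|\Delta_t\|\le\sqrt{F_0/\zeta}\le R_0$, so $R_{t+1}\le2R_t$. For $t<k$, \eqref{eq:F3} and \eqref{eq:steplow} now give
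\[
\frac{F_t}{F_{t+1}}\ge1+\frac{\zeta\|\Delta_t\|}{BR_{t+1}}\ge1+\frac{\|\Delta_t\|}{\tau R_t}\ge\Big(\frac{R_{t+1}}{R_t}\Big)^{1/\tau}.
\]
Hence $R_k\le R_0(F_0/F_k)^\tau$. On the other hand, summing \eqref{eq:steplow} gives $R_k\ge kF_k/(BR_k)$. Together these prove the first claim.

For CCDM on $\mathcal P(n,L)$ with $\omega\Lambda\ge1$, we have $B\le7\Lambda$, $R_0^2\le2$ and $1+2\tau=1+8\omega B\le57\omega\Lambda$. Since $F_k\le F_0\le1$, we obtain \eqref{eq:upper}. \qed

\subsection{Proof of Lemma \ref{le:block}}

Let $N$ be the largest odd integer not exceeding $m/L$, and let $a=(N+1)/2$. Then $N+1\le m/4$. For $\ell$ modulo $m$, let $v_\ell=m^{-1/2}(e^{2\pi\ii\ell j/m})_{j=1}^m$. Define $H=\sum_\ell\lambda_\ell v_\ell v_\ell^*$, where
\[
\lambda_\ell=\tfrac14+\tfrac L{16}\quad(|\ell|<a),\qquad\lambda_{\pm a}=0,\qquad\lambda_\ell=\tfrac14\quad\text{otherwise}.
\]
This is a real symmetric circulant matrix. Its diagonal entry is $\theta=\frac1m\big(\frac{m-2}4+\frac{NL}{16}\big)$, which lies in $[\frac14,\frac12]$ because $8\le NL\le m$. Define real vectors $p,q$ by $v_a=(p+\ii q)/\sqrt2$. Then (a) and (b) hold.

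From $S+S^T=H-\theta I$ we get $p^TSp=q^TSq=-\theta/2$ and $q^TSp=-p^TSq$. Therefore $\sigma:=q^TSp=-\operatorname{Im}(v_a^*Sv_a)$. If $w=e^{\ii\phi}\ne1$ and $w^m=1$, then
\[
\sum_{1\le j<i\le m}w^{i-j}=\sum_{t=1}^{m-1}(m-t)w^t=\frac{mw}{1-w}=\frac m2\Big(-1+\ii\cot\frac\phi2\Big).
\]
We use this with $\phi=2\pi(\ell-a)/m$, together with $\sum_{t=1}^{m-1}\cot(\pi t/m)=0$, and obtain
\[
\sigma=\frac1{2m}\sum_{\ell\ne a}\lambda_\ell\cot\frac{\pi(a-\ell)}m
=\frac1{2m}\Big(\frac L{16}\sum_{t=1}^N\cot\frac{\pi t}m-\frac14\cot\frac{\pi(N+1)}m\Big).
\]
Since $L\ge8$, the subtracted term is at most half of the first. Moreover, $\cot(\pi t/m)\ge m/(4t)$ for $t\le m/4$, and $N+1\ge\max\{2,m/L-1\}\ge(2m/L)^{1/3}$. Thus
\[
\sigma\ge\frac L{256}\ln(N+1)\ge\frac{L\log(2m/L)}{1200}.
\]
Finally, apply Lemma~\ref{le:chain} to $\frac12x^THx$ on $\R^m$, where $E=S(y-x)$. It gives $\|S\|\le5L\log(2m/L)\le6000\sigma$. \qed

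\subsection{Proof of Theorem \ref{th:lower}}

In case (U) we run CCDM on \eqref{eq:fU}. In case (N) we run exact cyclic minimization on \eqref{eq:fN}. Steps 1--4 treat both cases together, and Step 5 checks the normalizations.

\paragraph{Parameters.}
Put $d=1/\omega$ in case (U) and $d=\theta$ in case (N). Define
\[
\alpha=d-\frac\theta2,\qquad\nu=\alpha^2+\sigma^2,\qquad\delta=\frac{20\alpha}\sigma,\qquad\eta=\frac1{250}.
\]
We have $0<\alpha\le1/\omega$ and $\sigma\ge\Gamma/(1200\omega)$. Therefore
\begin{equation}\label{eq:par}
\sigma\ge1,\qquad\nu\le2\sigma^2,\qquad\delta\le\frac{24000}\Gamma\le\frac1{16}.
\end{equation}
Choose $\gamma\in[\frac12\cdot10^{-14},10^{-14}]$ such that $k_0:=10\nu/(\gamma\sigma)$ is an integer. Set $k_j=100^jk_0$ for $j\ge0$, and $k_{-1}=0$.

Write $u_j(k)$ and $y_j(k)$ for the values after $k$ passes. Let $r_j(k)=(y_j(k))_+$, with $r_{-1}=r_{T+1}=0$. Let $u_j^\perp$ be the component of $u_j$ orthogonal to $p$ and $q$. The objective starts at $\gamma/2$ and never increases, so in both cases
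\begin{equation}\label{eq:apriori}
\frac\gamma2\|r(k)\|^2\le F_k\le\frac\gamma2,\qquad\|u_j^\perp(k)\|\le2\sqrt\gamma .
\end{equation}

\paragraph{Step 1: a reduced system.}
In case (N), the updates of $s$ at the start of pass $t$ make $y_j+s_j=r_j(t)$. So in both cases, when the updates of $u$ begin, the gradient of the second sum with respect to $u_j$ is
\[
g_j(t)=\gamma\big(10^{-(j-1)}r_{j-1}(t)\,p+10^{-j}r_j(t)\,q\big).
\]
The pass can be written as
\begin{equation}\label{eq:pass}
(dI+S)\big(u_j(t+1)-u_j(t)\big)=-Hu_j(t)-g_j(t)-\xi_j(t),
\end{equation}
where $\xi_j(t)$ is block $j$ of a vector $\sum_{l=0}^T\chi_l(t)$. The term $\chi_l(t)$ accounts for the change of link $l$ during the pass. It is supported on blocks $l$ and $l+1$, and is given as follows.
\begin{itemize}
\item In case (U), its $i$-th entry is $\gamma\,\nabla_iy_l\cdot\big((y_l(w))_+-r_l(t)\big)$, where $w$ is the point just before update $i$.
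\item In case (N), $\chi_l(t)=\gamma G_l\,(u(t+1)-u(t))$, where $G_l$ is the lower triangular part of $\nabla y_l\nabla y_l^T$, diagonal included.
\end{itemize}
Note that $\|\nabla y_l\|^2=2\cdot100^{-l}$.

Let $I_j(k)=\gamma10^{-j}\sum_{t<k}r_j(t)$ and $\Xi_j(k)=\sum_{t<k}\xi_j(t)$, and let $\Pi=[p\ \,q]$. By Lemma~\ref{le:block},
\[
\Pi^TH=0,\qquad\Pi^T(dI+S)\Pi=\begin{pmatrix}\alpha&-\sigma\\ \sigma&\alpha\end{pmatrix}.
\]
The inverse of this $2\times2$ matrix has norm at most $1/\sigma$. Also, by \eqref{eq:apriori},
\[
\|\Pi^T(dI+S)u_j^\perp(k)\|=\|\Pi^TSu_j^\perp(k)\|\le12000\,\sigma\sqrt\gamma,
\]
and $u_j^\perp(0)=0$. Summing \eqref{eq:pass} over $t<k$ and multiplying by $\Pi^T$ therefore gives
\begin{equation}\label{eq:slow}
\left\|\Pi^T\big(u_j(k)-u_j(0)\big)-\frac1\nu\begin{pmatrix}-\alpha I_{j-1}(k)-\sigma I_j(k)\\ \sigma I_{j-1}(k)-\alpha I_j(k)\end{pmatrix}\right\|
\le12000\sqrt\gamma+\frac{\|\Xi_j(k)\|}\sigma .
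\end{equation}
Define $J_{-1}(k)=1$ and, for $0\le j\le T+1$,
\[
J_j(k)=\frac{\sigma I_j(k)}{10^{j+1}\nu}=\frac1{k_j}\sum_{t<k}r_j(t).
\]
Each $J_j$ is nonnegative and nondecreasing in $k$. Substituting the approximation in \eqref{eq:slow} into the definition of $y_j$ produces
\begin{equation}\label{eq:model}
\hat y_j(k):=J_{j-1}(k)-\delta J_j(k)-100J_{j+1}(k),\qquad0\le j\le T.
\end{equation}
The convention $J_{-1}=1$ accounts for $q^Tu_0(0)=1$.

\paragraph{Step 2: accuracy of the reduced system.}
Fix $k$, and suppose that
\begin{equation}\label{eq:hyp}
y_l(t)\le-\eta10^{-l}\qquad\text{whenever }8k_l\le t<k.
\end{equation}
We claim that then
\begin{equation}\label{eq:err}
|y_j(k)-\hat y_j(k)|\le\eta10^{-j}\qquad\text{for all }0\le j\le T.
\end{equation}
It suffices to prove $\|\Xi_j(k)\|\le16000\gamma\sigma$ for all $j$. Indeed, \eqref{eq:slow} for blocks $j$ and $j+1$ then bounds the left side of \eqref{eq:err} by $2\cdot10^{-j}(12000\sqrt\gamma+16000\gamma)\le\eta10^{-j}$.

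\emph{Case (U).} The coordinate-wise Lipschitz constants of $\nabla f_U$ are at most $\theta+2\gamma\le1$. So \eqref{eq:F3} holds with $\zeta=\frac12$, and $\sum_t\|\Delta_t\|^2\le\gamma$. During pass $t$, the form $y_l$ changes by at most $\sqrt2\,10^{-l}\|\Delta_t\|\le\eta10^{-l}$. Hence $\|\chi_l(t)\|\le2\gamma100^{-l}\|\Delta_t\|$, and \eqref{eq:hyp} shows that $\chi_l(t)=0$ for $8k_l\le t<k$. By the Cauchy--Schwarz inequality and $\gamma k_l\le20\sigma100^l$,
\[
\sum_{t<k}\|\chi_l(t)\|\le2\gamma100^{-l}\sqrt{8k_l\gamma}\le26\gamma\sqrt\sigma .
\]
Each block meets at most two links, so $\|\Xi_j(k)\|\le52\gamma\sigma$.

\emph{Case (N).} Let $D=\max_j10^{-j}\|u_j(k)-u_j(0)\|$. The sum over $t$ telescopes, and the Frobenius norm of $G_l$ is at most $2\cdot100^{-l}$. Thus
\[
\Big\|\sum_{t<k}\chi_l(t)\Big\|\le2\gamma100^{-l}(10^l+10^{l+1})D\le22\gamma D,
\]
and $\|\Xi_j(k)\|\le44\gamma D$. By \eqref{eq:hyp} and $r_j\le1$, we have $J_j(k)\le8$, so $I_j(k)\le160\sigma10^j$. Now \eqref{eq:slow} and \eqref{eq:apriori} give
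\[
D\le176+12002\sqrt\gamma+44\gamma D .
\]
Hence $D\le200$ and $\|\Xi_j(k)\|\le8800\gamma$. This proves the claim.

\paragraph{Step 3: each link switches off for good.}
Let $k^*$ be the first $k\le k_T$ at which \eqref{eq:err} fails, and let $k^*=k_T+1$ if there is none. We show by induction on $j$ that, for all $k<k^*$,
\begin{align}
k\ge k_j\ &\Longrightarrow\ J_j(k)\ge4^{-j-1},\label{eq:i}\\
k\ge8k_j\ &\Longrightarrow\ \hat y_j(k)\le-2\eta10^{-j}.\label{eq:ii}
\end{align}
We may assume $k_j<k^*$. By \eqref{eq:err} and the induction hypothesis, $r_{j-1}(t)=0$ for $8k_{j-1}\le t<k^*$. On this range $J_{j-1}$ is therefore a constant $a$, and $a\ge4^{-j}$. For $j=0$ this holds with $a=1$. By \eqref{eq:err},
\[
|y_l(t)-\hat y_l(t)|\le\eta a\qquad\text{for }l\ge j\text{ and }t<k^*.
\]

Suppose that $J_j(k_j)<a/4$. For $t\le k_j$, \eqref{eq:model} gives $r_{j+1}(t)\le(\frac14+\eta)a$, and so $100J_{j+1}(t)\le(\frac14+\eta)a$. For $8k_{j-1}\le t<k_j$ it follows that
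\[
r_j(t)\ge a\big(1-\tfrac\delta4-\tfrac14-2\eta\big)\ge\tfrac a2 .
\]
There are at least $0.92k_j$ such times $t$, so $J_j(k_j)\ge0.46a$, a contradiction. Thus $J_j(k_j)\ge a/4$, which gives \eqref{eq:i}.

Suppose next that \eqref{eq:ii} fails at some $k\in[8k_j,k^*)$. Then $j<T$, and \eqref{eq:model} gives
\begin{equation}\label{eq:contra}
100J_{j+1}(8k_j)\le100J_{j+1}(k)\le(1+2\eta)a\le1.01a .
\end{equation}
For $t\le8k_j$ we obtain $r_{j+2}(t)\le J_{j+1}(t)+\eta a\le0.02a$, and hence
\[
100J_{j+2}(t)\le100\cdot\frac{8k_j}{k_{j+2}}\cdot0.02a\le0.002a .
\]
For $k_j\le t<8k_j$, \eqref{eq:model} now yields
\[
r_{j+1}(t)\ge a\big(\tfrac14-0.0101\,\delta-0.002-\eta\big)\ge\tfrac a5 .
\]
So $100J_{j+1}(8k_j)\ge7a/5$, which contradicts \eqref{eq:contra}. This completes the induction.

Together, \eqref{eq:ii} and \eqref{eq:err} for the times before $k^*$ imply \eqref{eq:hyp} with $k=k^*$. By Step 2, \eqref{eq:err} holds at $k^*$ too. Hence $k^*=k_T+1$, and both \eqref{eq:err} and \eqref{eq:ii} hold for all $k\le k_T$.

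\paragraph{Step 4: little of the objective is lost.}
Let $\psi(k)=\|(\hat y(k))_+\|$, so that $\psi(0)=1$. Say that $k\le k_T$ is in \emph{phase $j$} if $8k_{j-1}\le k<8k_j$. In phase $j$, Step 3 shows that $r_l(k)=(\hat y_l(k))_+=0$ for $l<j$. Consequently,
\begin{equation}\label{eq:close}
\|r(k)-(\hat y(k))_+\|\le2\eta10^{-j}.
\end{equation}
On the coordinates $l=j,\dots,T$, \eqref{eq:model} gives
\[
\hat y(k+1)-\hat y(k)=(K-V)\,r(k).
\]
Here $V=\mathrm{diag}(\delta/k_l)$, and the only nonzero entries of $K$ are $K_{l+1,l}=1/k_l$ and $K_{l,l+1}=-1/k_l$. The matrix $K$ is skew-symmetric, and $\|K-V\|\le3/k_j$.

If $\psi(k)>0$, let $w=(\hat y(k))_+/\psi(k)$. This is a nonnegative unit vector supported on $l\ge j$, and $w^TKw=0$. Using \eqref{eq:close},
\[
\psi(k+1)\ge w^T\hat y(k+1)\ge\Big(1-\frac\delta{k_j}\Big)\psi(k)-\frac{6\eta10^{-j}}{k_j}.
\]
The resulting bound on $\psi(k+1)$ is trivial if $\psi(k)=0$.

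Let $\lambda=1-8\delta\ge\frac12$. Phase $j$ has at most $8k_j$ steps. So throughout it, and at the start of the next phase,
\[
\psi(k)\ge\lambda\,\psi(8k_{j-1})-48\eta10^{-j}.
\]
By induction over the phases, every $k$ in phase $j$ satisfies
\[
\psi(k)\ge\lambda^{j+1}\Big(1-48\eta\sum_{l\ge0}10^{-l}\lambda^{-l-1}\Big)\ge\lambda^{j+1}(1-120\eta).
\]
By \eqref{eq:close}, $\|r(k)\|\ge\lambda^{j+1}(1-124\eta)\ge\lambda^j/4$.

If $k\ge1$ is in phase $j$, then $j\le\ln k$, because $k\ge8\cdot100^{j-1}$ when $j\ge1$. Also $\lambda\ge e^{-16\delta}$. From \eqref{eq:apriori} and \eqref{eq:par} we conclude that
\[
F_k\ge\frac\gamma{32}\lambda^{2j}\ge\frac\gamma{32}\,k^{-32\delta}\ge10^{-16}\,k^{-10^6/\Gamma},\qquad1\le k\le k_T .
\]
Since $k_T\ge100^T\ge2^{\sqrt n}$, this is \eqref{eq:lower}.

\paragraph{Step 5: normalization.}
We have $10^6\le\Gamma\le2\sqrt n$, and this implies $(2m+1)(T+2)\le n$. The vectors $\nabla y_l$ are mutually orthogonal, so $\|\gamma\sum_l\nabla y_l\nabla y_l^T\|\le2\gamma$.

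\emph{Case (U).} The gradient of $f_U$ has coordinate-wise Lipschitz constants at most $1$, and global constant at most $\frac14+\frac L{16}+2\gamma\le L$. The starting point is at distance $1$ from the minimizer $0$, and $F_0=\gamma/2$. To reach dimension $n$, add variables on which $f$ does not depend, started at zero. The problem then lies in $\mathcal P(n,L)$.

\emph{Case (N).} Substitute $u=u(0)+u'-u''$ with $u',u''\ge0$, and visit each coordinate of $u''$ immediately after the same coordinate of $u'$. These two updates together minimize exactly over the corresponding free coordinate of $u$. Indeed, either the first update reaches the minimizer, or it stops at its bound and the second reaches the minimizer by increasing $u''$. So the objective values after each pass are unchanged.

Since $f_N$ is a positive semidefinite quadratic form in $(s,u)$, the new objective has the form $\frac12\|Ax-b\|^2$ in $x=(s,u',u'')\ge0$. The starting point is $x_0=0$, and $\|b\|^2=\gamma$. The point $s=0$, $u'=(-u(0))_+$, $u''=(u(0))_+$ has norm $1$ and solves $Ax=b$.

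The columns for $s$ are orthogonal and have squared norm $\gamma$. All other columns have squared norm in $[\frac14,1]$. Rescale the variables so that every column has unit norm. This does not affect exact coordinate minimization, which now coincides with CCDM for $\omega=1$. It does not increase the norm of the solution above. Adding the squared norms of the three column groups gives
\[
\|A\|^2\le1+2\cdot4\Big(\frac14+\frac L{16}+2\gamma\Big)\le L .
\]
Finally, to reach dimension $n$, take the direct sum of $A$ with an identity matrix and extend $b$ by zeros. The added variables stay at zero. \qed

\end{document}
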